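# Randomized Proper Efficiency and the Limits of Tradeoff Bounds in Multiple Criteria and Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engau showed that the tradeoffs of an expected-value maximizer against any given competitor are of order $1/\epsilon$ outside a set of scenarios of measure $\epsilon$. We study how far this guarantee can be improved for compact sets of continuous outcome functions on a compact scenario space. No deterministic method improves its order, even for convex problems. We therefore draw the solution from a lottery, against a competitor who knows the lottery but not the draw. Every convex problem then has a lottery whose tradeoffs against any such competitor are $O(\log(1/\epsilon))$ in all scenarios at once, with probability at least $1-\epsilon$. The constant is independent of the numbers of scenarios and variables. An example shows that this order is optimal up to a factor $\log\log(1/\epsilon)$. Without convexity the optimal order is $1/\epsilon$ for all scenarios at once and $1/\sqrt\epsilon$ for a random scenario. For convex problems we also determine, up to the same double-logarithmic factor, the cost of keeping the expected value nearly optimal.

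*Key words:* proper efficiency; tradeoffs; stochastic optimization; randomized decisions; augmented Tchebycheff norm; lower bounds

*MSC subject classification:* Primary: 90C29; secondary: 90C15, 90B50

## 1. Introduction

A solution of a multiple criteria problem is properly efficient in the sense of Geoffrion [11] if no competitor gains more in one criterion than a fixed multiple of its largest loss. For $m$ criteria, maximizing their sum gives the multiple $m-1$. Solutions that respect a prescribed multiple are studied by Shukla *et al.* [16]. When the criteria are the scenarios of a stochastic program, their number may be infinite and this bound disappears. Winkler [17] observed that positive weights then need not produce properly efficient solutions. Engau recovered a guarantee by letting the multiple depend on the scenario in the countable case [8], and by discarding a small set of scenarios in the uncountable case [9].

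Randomization is known to strengthen other guarantees for decisions under uncertainty. It can reduce maximum regret [14] and risk under ambiguity [7], and maximal lotteries resolve majority cycles [10]. A recent preprint connects voting lotteries with short cycles in digraphs [15]. We are not aware of earlier work on the Geoffrion tradeoffs of a randomly drawn solution.

### 1.1. Motivation and Scope

Theorem 4 of [9] concerns a maximizer of the expected value under a density that is at least $\mu>0$. Against each competitor, it bounds tradeoffs by $1/(\mu\epsilon)$ outside a set of scenarios of Lebesgue measure less than $\epsilon$. This set may depend on the competitor. Theorem 5 of [9] gives the same order for augmented Tchebycheff solutions.

These results fix a competitor and then make a large tradeoff unlikely. We keep this order of quantifiers and ask two questions. Can the order $1/\epsilon$ be lowered? Can the unlikely event be moved from the scenarios to the decision maker's own randomization, so that no scenario is discarded?

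Our competitor is oblivious in the sense of online algorithms [4]: it may depend on the lottery but not on the draw. Example 4 shows that some such restriction is necessary.

### 1.2. Main Results and Outline

Let $p$ be the probability that the tradeoff against the worst fixed competitor exceeds $\delta>0$ in a random scenario. Let $q$ be the probability that it exceeds $\delta$ in at least one scenario. Table 1 gives the best achievable values, in the worst case over all problems of each class.

**Table 1.** Optimal failure probabilities, where $n=4\lceil\delta\rceil+4$.

| Solution and problem class | Random scenario ($p$) | Some scenario ($q$) | Proof |
|---|---|---|---|
| Deterministic, convex or general | $1/(1+\delta)$ | $1$ | Proposition 1, Example 1 |
| Lottery, general | between $\frac1{(2+\delta)^2}$ and $\frac8{(1+\delta)^2}$ | between $\frac1{2+\delta}$ and $\frac2{1+\delta}$ | Theorem 3, Example 5 |
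| Lottery, convex | between $n^{-3n}$ and $3^{-\lfloor\delta/18\rfloor}$ | between $n^{-3n}$ and $3^{-\lfloor\delta/18\rfloor}$ | Theorem 1, Example 2 |

The last row is the main result. Convexity alone does not improve the guarantee of [9], and randomization alone improves it only polynomially. Together they make failure exponentially unlikely. The two bounds in that row differ by a factor of order $\log\delta$ in the exponent, and we do not close this gap.

Section 2 gives the definitions and treats deterministic solutions. Section 3 proves the convex results. It also constructs a single lottery with a stretched exponential tail for all $\delta$. Section 4 treats nonconvex problems by a reduction to known theorems on packing directed cycles, and Section 5 concludes.

## 2. Proper Efficiency of Solutions and Lotteries

Throughout, $T$ is a compact metric space of scenarios with a Borel probability measure $P$. The set $Y\subseteq\mathcal C(T)$ of outcomes to be maximized is nonempty and compact in the supremum norm. We write $Ey=\int_T y\,dP$ and order functions pointwise. An outcome is *efficient* if it is maximal in $Y$.

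We call the problem *convex* if every convex combination of points of $Y$ lies below a point of $Y$. This includes $Y=\{f(x,\cdot):x\in X\}$ with $X$ compact and convex, and $f$ continuous and concave in $x$. Convex problems remain convex under continuous, order-preserving, concave maps of the outcomes.

The largest gain and largest loss of a competitor $y$ relative to a solution $z$ are
$$G(y,z)=\max_{t\in T}\,(y(t)-z(t))^+,\qquad L(y,z)=\max_{t\in T}\,(z(t)-y(t))^+ .$$
The *tradeoff* is $R(y,z)=G(y,z)/L(y,z)\in[0,\infty]$, with $0/0=0$. For $\delta\ge0$ let
$$U_\delta(y,z)=\{t\in T:\ y(t)-z(t)>\delta L(y,z)\}.$$
This set is nonempty exactly when $R(y,z)>\delta$, which is an open condition on $z$. Proper efficiency in the sense of [11, 17] means $\sup_{y\in Y}R(y,z)<\infty$. We often use that, for a constant $s\ge0$,
$$z'\ge z-s\quad\Longrightarrow\quad G(y,z')\le G(y,z)+s\quad\text{and}\quad L(y,z)\le L(y,z')+s. \tag{1}$$

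**Definition 1.** A *lottery* is a random element $Z$ of $Y$. With $\tau\sim P$ independent of $Z$, its *failure probabilities* are
$$p(Z,\delta)=\sup_{y\in Y}\Pr\{\tau\in U_\delta(y,Z)\},\qquad q(Z,\delta)=\sup_{y\in Y}\Pr\{R(y,Z)>\delta\}.$$

Clearly $p\le q$. For constant $Z$, the quantity $p$ is the one controlled in [9], measured by $P$ instead of Lebesgue measure.

### 2.1. Bounds for Deterministic Solutions

**Definition 2.** For $\alpha\ge0$, a point $z\in Y$ is an *$\alpha$-solution* if $Ey-Ez\le\alpha L(y,z)$ for all $y\in Y$.

The $0$-solutions are the expected-value maximizers, and every $\alpha$-solution is within $\alpha\operatorname{diam}Y$ of the optimal expected value. An $\alpha$-solution $z$ also maximizes $Ey-\alpha\max_t(u(t)-y(t))$ for $u=z+c$ and any constant $c$. It therefore solves the augmented Tchebycheff problem of [9] for a suitable utopia function. The next statement is the estimate of [9] in our notation.

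**Proposition 1.** *Every $\alpha$-solution $z$ satisfies $p(z,\delta)\le(1+\alpha)/(1+\delta)$.*

*Proof.* Put $L=L(y,z)$. The function $y-z+L$ is nonnegative, has mean at most $(1+\alpha)L$, and exceeds $(1+\delta)L$ on $U_\delta(y,z)$. If $L>0$, apply Markov's inequality. If $L=0$, the function vanishes almost surely. □

No deterministic method does better than the case $\alpha=0$. Our examples use discrete scenarios. Replacing these by disjoint intervals, on which the outcomes are constant, gives the same examples with Lebesgue measure and a constant density.

**Example 1.** Take $n>1+\delta$ equally likely scenarios and
$$Y=B_n=\{y\in\mathbb R^n:\ y\ge0,\ \|y\|_2\le1\}.$$
Let $j$ be the largest integer with $j(1+\delta)<n$, and choose $\delta'>\delta$ with $j(1+\delta')<n$. Consider any $z\in B_n$. Increasing $z$ only shrinks the sets $U_\delta(y,z)$, so we may assume $\|z\|_2=1$.

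Let $J$ index the $j$ smallest coordinates of $z$. Set $d_i=\delta'$ on $J$ and $d_i=-1$ elsewhere. Then
$$\langle z,d\rangle\le\Big(\frac{j(1+\delta')}{n}-1\Big)\sum_i z_i<0.$$
For small $\eta>0$, the point $y=(z+\eta d)^+$ thus lies in $B_n$. It has $L(y,z)\le\eta$ and $J\subseteq U_\delta(y,z)$. Hence every $z$ has $q(z,\delta)=1$ and $p(z,\delta)\ge j/n$, and $j/n\to1/(1+\delta)$ as $n\to\infty$. ◇

### 2.2. Reductions for Lotteries

The first reduction places lotteries on efficient solutions with nearly optimal expected value.

**Lemma 1.**

*(i) For every lottery $Z$ there is a lottery $Z'$ on efficient solutions with $q(Z',\delta)\le q(Z,\delta)$ for all $\delta$.*

*(ii) Let $\alpha>0$ and $g(y)=\alpha y+Ey$. For every lottery $W$ on $g(Y)$ there is a lottery $Z$ on efficient $\alpha$-solutions of $Y$ with*
$$q(Z,\delta)\le q\Big(W,\frac{\alpha\delta-1}{1+\alpha}\Big)\qquad\text{for all }\delta\ge1/\alpha .$$

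*Proof.* (i) Let $\nu$ be a probability measure with full support on $T$. The correspondence $z\mapsto\{y\in Y:y\ge z\}$ has closed graph and nonempty compact values. By the measurable maximum theorem [1], a maximizer $e(z)$ of $\int y\,d\nu$ over this set can be chosen measurably. It is efficient, and (1) with $s=0$ shows that $Z'=e(Z)$ has the stated property.

(ii) The map $g$ is an order-preserving homeomorphism from $Y$ onto $g(Y)$. By (i) we may take $W$ efficient, and then $Z=g^{-1}(W)$ is efficient. If $Ey-EZ>\alpha L(y,Z)$, where $E$ averages over scenarios, then $g(y)>g(Z)$ everywhere. This is impossible, so $Z$ is an $\alpha$-solution. Finally, $Ey-Ez\ge-L(y,z)$ gives
$$G(g(y),g(z))\ge\alpha G(y,z)-L(y,z),\qquad L(g(y),g(z))\le(1+\alpha)L(y,z).$$
Thus $R(y,z)>\delta$ implies $R(g(y),g(z))>(\alpha\delta-1)/(1+\alpha)$. □

The second reduction lets us work with finitely many scenarios.

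**Lemma 2.** *Let $T_1\subseteq T_2\subseteq\cdots$ be finite sets with dense union in $T$. Let $Z_n$ be a finitely supported lottery for the restricted problem $Y|_{T_n}$. Then $Y$ has a lottery $Z$ with $q(Z,\delta)\le\limsup_n q(Z_n,\delta)$ for all $\delta\ge0$.*

*Proof.* Lift each value of $Z_n$ to $Y$. Since $Y$ is compact, a subsequence of the lifts converges in distribution to some $Z$. Fix $y$ and $\delta$. The open sets
$$O_m=\Big\{z\in Y:\ \max_{t\in T_m}(y(t)-z(t))>\delta L(y,z)\Big\}$$
increase to $\{z:R(y,z)>\delta\}$. If $z\in O_m$ and $n\ge m$, then the tradeoff computed on $T_n$ exceeds $\delta$. The portmanteau theorem gives $\Pr\{Z\in O_m\}\le\limsup_n q(Z_n,\delta)$. Now let $m\to\infty$. □

## 3. Randomized Proper Efficiency for Convex Problems

**Theorem 1.** *Let the problem be convex and let $k\ge1$ be an integer.*

*(i) There is a lottery $Z$ on efficient solutions with $q(Z,18k)\le3^{-k}$.*

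*(ii) For $0<\alpha\le1$ there is a lottery $Z$ on efficient $\alpha$-solutions with $q(Z,37k/\alpha)\le3^{-k}$.*

### 3.1. Upper Bounds Using Equilibrium Weights

We choose a center that is optimal for weights carried by its own most vulnerable scenarios. We then improve it in $k$ scenarios sampled from these weights. A competitor with a small loss must do well in all $k$ of them, which the optimality of the center makes unlikely. A competitor with a large loss has a bounded tradeoff.

**Lemma 3.** *Let $T$ be finite, the problem convex and $k\ge1$ an integer. There are $s\ge0$ and a finitely supported lottery $Z$ on efficient solutions such that, for every $y\in Y$,*

*(a) $G(y,Z)\le6k\,(L(y,Z)+2s)$ for every value of $Z$;*

*(b) $\Pr\{L(y,Z)<s\}\le3^{-k}$.*

*Proof.* Let $A=\operatorname{conv}Y$ and $\gamma=6k-1$. For $z\in A$ and $t\in T$ define
$$\Gamma(z,t)=\max_{y\in A}\ \{y(t)-z(t)-\gamma L(y,z)\}.$$
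This function is nonnegative and continuous in $z$. Let $\Sigma$ be the simplex of probability vectors on $T$. The correspondence
$$(z,w)\ \longmapsto\ \operatorname*{arg\,max}_{z'\in A}\langle w,z'\rangle\ \times\ \operatorname*{arg\,max}_{w'\in\Sigma}\langle w',\Gamma(z,\cdot)\rangle$$
on $A\times\Sigma$ has closed graph and nonempty convex values. By Kakutani's theorem [12] it has a fixed point $(c,w)$. Put $s=\max_t\Gamma(c,t)/\gamma$. Then
$$\langle w,y-c\rangle\le0\quad\text{and}\quad G(y,c)\le\gamma\,(L(y,c)+s)\qquad\text{for all }y\in A. \tag{2}$$

If $w(t)>0$, then $\Gamma(c,t)=\gamma s$, so some $y\in A$ has $y(t)-c(t)=\gamma(L(y,c)+s)$. Define
$$y_t=c+\frac{s}{L(y,c)+s}\,(y-c)\in A,$$
with $y_t=c$ if $s=0$. Then $y_t\ge c-s$ and $y_t(t)=c(t)+\gamma s$.

Draw $t_1,\dots,t_k$ independently from $w$ and let $V=\frac1k\sum_{i}y_{t_i}\in A$. Since $(\gamma+1)/k=6$,
$$V\ge c-s\qquad\text{and}\qquad V(t_i)\ge c(t_i)+5s\quad(i=1,\dots,k). \tag{3}$$
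By (1), (2) and (3),
$$G(y,V)\le G(y,c)+s\le\gamma\,(L(y,V)+2s)+s,$$
which gives (a) for $V$.

For (b), fix $y$ and suppose that the event $L(y,V)<s$ has positive probability. Then $s>0$, and $y\ge c-2s$ by (3). The nonrandom function $u=y-c+2s$ is therefore nonnegative, and $\langle w,u\rangle\le2s$ by (2). Markov's inequality gives
$$w\{t:u(t)>6s\}\le1/3.$$
On the event $L(y,V)<s$, the second part of (3) yields $u(t_i)>6s$ for every $i$. By independence, this event has probability at most $3^{-k}$.

Finally, the problem is convex and compact, so each value of $V$ lies below an efficient point of $Y$. Let $Z$ be such a point. By (1), this replacement preserves (a) and (b). □

Sampling from an equilibrium is a familiar way to approximate mixed strategies [13]. Here the sample is used to be hard to predict.

*Proof of Theorem 1.* Suppose first that $T$ is finite. In Lemma 3, $L(y,Z)\ge s$ implies $G(y,Z)\le18k\,L(y,Z)$, so $q(Z,18k)\le3^{-k}$. Lemmas 2 and 1(i) extend this to every $T$, which proves (i). For (ii), apply (i) to the convex problem $g(Y)$. Then use Lemma 1(ii) and $(37k-1)/(1+\alpha)\ge18k$. □

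By the union bound, one draw also protects against a long list of competitors fixed in advance. This gives a statement without randomization.

**Corollary 1.** *Any $y_1,\dots,y_m\in\mathcal C(T)$ have a convex combination $z$ with $R(y_i,z)\le18(1+\log_3m)$ for all $i$.*

*Proof.* Apply Theorem 1(i) to their convex hull with $k=\lfloor\log_3m\rfloor+1$. Since $m3^{-k}<1$, some value of $Z$ has the required property. □

If $z$ must be one of the $y_i$, the tradeoff can be as large as $m-1$ (Example 5).

### 3.2. Lower Bounds Using Finite Sets of Competitors

To bound the performance of all lotteries, we construct a short list of competitors that defeats every solution.

**Example 2.** Let $k\ge1$ be an integer, $n=4k+4$ and $\eta=n^{-2}$. Take $Y=B_n$ with equally likely scenarios and let $F=B_n\cap\eta\mathbb Z^n$. We claim that every $z\in B_n$ has some $y\in F$ and some scenario $t$ with
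$$y_i>z_i-2\eta\ \text{ for all }i,\qquad y_t\ge z_t+2k\eta. \tag{4}$$

After increasing $z$ we may assume $\|z\|_2=1$, so that $\sigma=\sum_iz_i\ge1$. Choose $t$ with $z_t\le\sigma/n$. For $i\ne t$, let $y_i$ be the positive part of the multiple of $\eta$ in $(z_i-2\eta,\,z_i-\eta]$. Let $y_t$ be the multiple of $\eta$ in $[z_t+2k\eta,\,z_t+(2k+1)\eta)$. Then (4) holds, and
$$\begin{aligned}\|y\|_2^2&\le\sum_{i\ne t}(z_i-\eta)^2+\big(z_t+(2k+1)\eta\big)^2\\&=1-2\eta\sigma+n\eta z_t+\big(n-1+(2k+1)^2\big)\eta^2\\&\le1-\eta\sigma+n^2\eta^2\ \le\ 1 .\end{aligned}$$
Thus $y\in F$, which proves the claim.

By (4) we have $t\in U_k(y,z)$, and hence $\sum_{y\in F}P(U_k(y,z))\ge1/n$ for every $z$. Since $|F|\le(n^2+1)^n$, averaging over any lottery $Z$ gives
$$q(Z,k)\ \ge\ p(Z,k)\ \ge\ \frac1{n\,(n^2+1)^n}\ \ge\ n^{-3n}.\qquad ◇$$

Taking $k=\lceil\delta\rceil$ completes the last row of Table 1. For small $\epsilon$, the least tradeoff bound $\delta(\epsilon)$ that can be guaranteed in all convex problems with failure probability $\epsilon$ therefore satisfies
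$$c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\ \le\ \delta(\epsilon)\ \le\ 18\,\lceil\log_3(1/\epsilon)\rceil$$
with an absolute constant $c>0$. This holds for both $p$ and $q$. Since $\operatorname{conv}F\subseteq B_n$, the example also shows that the order in Corollary 1 cannot be lowered below $\log m/\log\log m$.

The next example shows that the factor $1/\alpha$ in Theorem 1(ii) is necessary. It applies to every lottery whose values are nearly optimal, whether or not they are $\alpha$-solutions.

**Example 3.** Let $0<\alpha\le1/6$, and keep $k,n,\eta$ and $F$ from Example 2. Add a scenario $0$ of probability $1-\alpha/3$, and let the other $n$ scenarios share the rest equally. Let
$$Y=\{(-6\alpha x,\ z+x\mathbf 1):\ z\in B_n,\ 0\le x\le1\}.$$
This set is convex, has diameter $2$ and contains $0$. A point with $x>1/2$ has expected value at most
$$-3\alpha(1-\alpha/3)+2\alpha/3<-2\alpha.$$
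So every solution within $\alpha\operatorname{diam}Y$ of the optimal expected value has $x\le1/2$.

Given such a solution, choose $y\in F$ as in (4) and a multiple $x'$ of $\eta$ in $[x+2\eta,\,x+3\eta]\subseteq[0,1]$. The competitor with parameters $(y,x')$ loses nothing in scenarios $1,\dots,n$ and gains more than $2k\eta$ in one of them. It loses at most $18\alpha\eta$ in scenario $0$. There are at most $(n^2+1)^{n+1}\le n^{3n}$ such competitors. Hence every lottery $Z$ on these solutions has
$$q\big(Z,\ k/(9\alpha)\big)\ge n^{-3n}.\qquad ◇$$

Finally, the competitor cannot be allowed to choose freely after seeing the draw.

**Example 4.** Let $T_k\subset(\frac1{k+1},\frac1k)$ have $4k+4$ points, and let $T=\{0\}\cup\bigcup_{k\ge1}T_k$. Let $Y$ consist of the functions that vanish at $0$ and whose restriction to each $T_k$ lies in $k^{-1}B_{4k+4}$. This is a compact convex subset of $\mathcal C(T)$. By (4), any $z\in Y$ can be changed on $T_k$ alone to give a competitor with $R(y,z)>k$. Thus $\sup_yR(y,z)=\infty$ for every $z$. Theorem 1 applies although no properly efficient solution exists. ◇

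### 3.3. Extension to All Tradeoff Bounds at Once

The lottery in Theorem 1 depends on $k$, whereas the solutions in [9] serve every $\epsilon$. Successive refinement gives a single lottery, at the cost of a smaller exponent.

**Theorem 2.** *Every convex problem has a lottery $Z$ on efficient solutions with*
$$q(Z,\delta)\le3^{\,1-\delta^{1/4}/50}\qquad\text{for all }\delta\ge0 .$$
*In particular, each moment of $R(y,Z)$ has a bound that is independent of $y$ and of the problem.*

*Proof.* Let $T$ first be finite. Put $D_0=1$, $D_{j+1}=100D_j^2$ and $k_j=D_{j-1}$. We construct finitely supported random pairs $(Z_j,s_j)\in Y\times[0,\infty)$ for $j\ge1$ such that, for every $y\in Y$,
$$G(y,Z_j)\le D_j\,(L(y,Z_j)+2s_j),\qquad \Pr\{L(y,Z_j)<s_j\}\le3^{-k_j}, \tag{5}$$
$$Z_{j+1}\ge Z_j-s_j/4,\qquad s_{j+1}\le s_j/4. \tag{6}$$
Lemma 3 with $k=1$ provides $(Z_1,s_1)$.

For the inductive step, condition on $(Z_j,s_j)=(a,s)$ and write $D=D_j=k_{j+1}$. Define
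$$\tilde y=y-9D\,L(y,a).$$
This map is continuous, order-preserving and concave, so its image $\tilde Y$ is a convex problem. By (1), $L(y,a)\le L(y,z)+L(z,a)$, and hence $\tilde y-\tilde z\ge y-z-9D\,L(y,z)$. It follows that
$$L(\tilde y,\tilde z)\le10D\,L(y,z),\qquad G(y,z)\le G(\tilde y,\tilde z)+9D\,L(y,z). \tag{7}$$

Apply Lemma 3 to $\tilde Y$ with $k=D$, obtaining a number $\tilde s$ and a lottery. Let $Z_{j+1}=z\in Y$ be a preimage of the drawn point $\tilde z$, and set
$$s_{j+1}=\min\{\tilde s/(10D),\ s/4\}.$$

If $9D\,L(z,a)>G(z,a)$, then $\tilde z<a=\tilde a$ everywhere, contrary to the efficiency of $\tilde z$. So (5) gives $9D\,L(z,a)\le D(L(z,a)+2s)$. Thus $L(z,a)\le s/4$, which proves (6).

By (7), $L(y,z)<s_{j+1}$ implies $L(\tilde y,\tilde z)<\tilde s$. Lemma 3(b) therefore gives the second part of (5) at level $j+1$. For the first part, write $L=L(y,z)$. Lemma 3(a) and (7) give
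$$G(y,z)\le6D\,(10DL+2\tilde s)+9DL\le D_{j+1}\Big(L+\frac{2\tilde s}{10D}\Big).$$
On the other hand, (1), (5) and $z\ge a-s/4$ give
$$G(y,z)\le D\Big(L+\frac s4+2s\Big)+\frac s4\le D_{j+1}\Big(L+\frac{2s}4\Big).$$
One of these two bounds is the required one, and the construction is complete.

Now let $j\le J$. By (6), $Z_J\ge Z_j-s_j/3$. If $\ell=L(y,Z_j)\ge s_j$, then (1) and (5) give
$$L(y,Z_J)\ge2\ell/3,\qquad G(y,Z_J)\le(3D_j+1/3)\,\ell,$$
so that $R(y,Z_J)\le5D_j$. Hence $q(Z_J,5D_j)\le3^{-k_j}$ for all $j\le J$.

For general $T$, use this construction with $J=n$ on the set $T_n$ of Lemma 2, and then apply Lemma 1(i). We obtain a lottery $Z$ on efficient solutions with $q(Z,5D_j)\le3^{-k_j}$ for every $j\ge1$. For $\delta\ge5D_1=500$, choose $j$ with
$$5D_j\le\delta<5D_{j+1}=5\cdot10^6\,k_j^4.$$
Then $k_j>\delta^{1/4}/50$, which gives the claim. For $\delta<500$ the stated bound exceeds $1$. □

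## 4. Randomized Proper Efficiency for Nonconvex Problems

Without convexity, a cycle of outcomes forces polynomial failure probabilities.

**Example 5.** Let $m=\lfloor\delta\rfloor+2$, and take $T=\mathbb Z_m$ with the uniform distribution. Let $Y=\{y_j:j\in\mathbb Z_m\}$, where $y_j(t)\in\{0,\dots,m-1\}$ is the residue of $t-j$. The difference $y_{j+1}-y_j$ equals $m-1>\delta$ at $t=j$ and $-1$ elsewhere. Every lottery gives some $y_j$ probability at least $1/m$. The competitor $y_{j+1}$ then shows that
$$q(Z,\delta)\ge\frac1{2+\delta},\qquad p(Z,\delta)\ge\frac1{(2+\delta)^2}.\qquad ◇$$

Both orders are attained. A *fractional cycle packing* of a digraph assigns nonnegative weights to its directed cycles, with total weight at most one through each vertex. We use the following result from the preprint [5]; see also [3].

**Packing theorem [5].** *Every finite digraph without loops or parallel arcs and with minimum outdegree $d\ge1$ has a fractional cycle packing of total weight at least $(d+1)/2$.*

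Improving a theorem of Alon [2], Bucić [6] had shown that minimum outdegree $18r$ forces $r$ vertex-disjoint cycles. With this published result in place of [5], the proof below gives the constants $18$ and $72$ in place of $2$ and $8$.

**Theorem 3.** *Every problem has a lottery $Z$ on efficient solutions and a lottery $Z'$ on efficient $1$-solutions such that, for all $\delta\ge0$,*
$$q(Z,\delta)\le\frac2{1+\delta},\qquad p(Z',\delta)\le\frac8{(1+\delta)^2}.$$

*Proof.* For fixed $y$ and $\delta$, the distributions on $Y$ with $\Pr\{R(y,Z)>\delta\}\le2/(1+\delta)$ form a weakly closed set. By compactness, it suffices to satisfy these constraints for finitely many pairs $(y_i,\delta_i)$. Put $\ell_i=1/(1+\delta_i)$, and suppose that no lottery on the points $y_i$ satisfies them. The minimax theorem then gives weights $\mu_i\ge0$ with
$$d:=\min_j\sum_{i:\,R(y_i,y_j)>\delta_i}\mu_i\ >\ 2\sum_i\mu_i\ell_i .$$
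After perturbing and scaling, we may assume that the $\mu_i$ are positive integers and that $\sum_i\mu_i\ell_i<d/2-1$.

Form a digraph with $\mu_i$ copies of each index $i$, and give each copy the length $\ell_i$. Draw an arc from every copy of $j$ to every copy of $i$ whenever $R(y_i,y_j)>\delta_i$. There are no loops, and the minimum outdegree is $d$.

Consider a directed cycle. For a vertex $v$ on it, let $G_v$ and $L_v$ be the gain and loss of its outcome relative to its predecessor, and put $S=\sum_vL_v$. The differences of consecutive outcomes sum to zero, so
$$\delta_vL_v<G_v\le S-L_v.$$
Thus $S>0$ and $L_v<\ell_vS$. Summing over the cycle shows that its total length exceeds $1$. Every fractional cycle packing therefore has weight at most $\sum_i\mu_i\ell_i<d/2-1$. This contradicts the packing theorem. Together with Lemma 1(i), we obtain $Z$.

Apply this result to $g(Y)$ with $\alpha=1$. Lemma 1(ii) gives a lottery $Z'$ on efficient $1$-solutions with $q(Z',\delta)\le4/(1+\delta)$ for $\delta\ge1$, and this bound is trivial for $\delta<1$. For each $y$, the set $U_\delta(y,Z')$ is thus nonempty with probability at most $4/(1+\delta)$. By Proposition 1, its $P$-measure never exceeds $2/(1+\delta)$. Multiplying the two bounds completes the proof. □

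## 5. Conclusion

For compact sets of continuous outcomes, these results describe how far proper efficiency almost everywhere can be improved.

1. Among deterministic methods, expected-value maximization already has the optimal worst-case failure probability $1/(1+\delta)$.
2. Against a competitor who does not see the draw, a lottery can protect all scenarios at once. The required tradeoff bound has order $1/\epsilon$ in general. Under convexity it has order $\log(1/\epsilon)$, up to a factor $\log\log(1/\epsilon)$.
3. In convex problems, protecting all scenarios while staying within $\alpha\operatorname{diam}Y$ of the optimal expected value multiplies both our upper and lower bounds by a factor of order $1/\alpha$, for $0<\alpha\le1/6$.

Two questions remain open. The first is whether the optimal exponent for convex problems has order $\delta$, order $\delta\log\delta$, or lies strictly between. The second is whether one lottery can achieve an exponential tail for all $\delta$, in place of the power $\delta^{1/4}$ in Theorem 2.
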